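# A direct proof of the Dempe–Dutta–Mordukhovich optimality conditions in optimistic bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe, Dutta and Mordukhovich obtained necessary optimality conditions for optimistic bilevel programs with strictly differentiable data. Their assumptions are partial calmness, the Mangasarian–Fromovitz condition at both levels, and inner semicontinuity of the lower-level solution map. We prove their theorem under the same assumptions, using two first-order expansions and one application of Gordan's theorem of the alternative. The optimal value function is not differentiated in any sense, and its Lipschitz continuity is not needed. We also derive their conditions for Lipschitzian data from the ordinary Fritz John rule. In the inner semicompact version of the latter result we assume that the lower-level data are lower semicontinuous and that nearby lower-level problems are solvable, and we show that neither assumption can be omitted.

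*Keywords:* Bilevel programming; Partial calmness; Theorems of the alternative; Necessary optimality conditions

*Mathematics Subject Classifications 2020:* Primary: 90C46; Secondary: 49J52, 90C31

## 1. Introduction and overview

Let $F,f,g_1,\dots,g_p$ be real-valued functions on $\mathbb R^n\times\mathbb R^m$, and let $G_1,\dots,G_k$ be real-valued functions on $\mathbb R^n$. For a parameter $x$, the *lower-level problem* is to minimize $f(x,\cdot)$ over
$$K(x):=\{y\in\mathbb R^m\mid g_i(x,y)\le0,\ i=1,\dots,p\}.$$
Denote its optimal value by $\varphi(x)$ and its solution set by $\Psi(x)$. We study the *optimistic bilevel program*
$$\text{minimize }F(x,y)\quad\text{subject to}\quad x\in X,\ y\in\Psi(x),\tag{1.1}$$
where $X:=\{x\in\mathbb R^n\mid G_j(x)\le0,\ j=1,\dots,k\}$.

The *value function approach*, due to Outrata [12] and Ye and Zhu [16], replaces $y\in\Psi(x)$ by $y\in K(x)$ and $f(x,y)\le\varphi(x)$. In this way Dempe, Dutta and Mordukhovich [4, Theorem 3.1] obtained conditions of the Karush–Kuhn–Tucker type in which $\nabla_xf$ does not appear. That theorem is our main subject. Two lines of earlier work bear on its proof.

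The *first line* works with subgradients of $\varphi$. The proof in [4] obtains the Lipschitz-like property of $K$ from the coderivative criterion and deduces that $\varphi$ is locally Lipschitzian. It then applies a nonsmooth multiplier rule to a penalized problem, passes from $-\varphi$ to $\varphi$ through the Clarke gradient, and invokes a subgradient estimate for marginal functions. Mordukhovich [11] gives a self-contained account of this route, starting from the extremal principle. Bai and Ye [1] develop a directional version, and Guo, Ye and Zhang [7] prove the subgradient estimate for $C^1$ data under weaker qualification conditions. Luo [8] uses tangential subdifferentials and assumes that $\varphi$ is Lipschitzian and tangentially convex.

The *second line*, which is the closest to ours, works with directional estimates. Gauvin and Tolle [6] and Gauvin and Dubeau [5] bounded the Dini derivatives of $\varphi$ in terms of lower-level multipliers; see also [3, Theorem 4.26] and [2]. From this classical sensitivity theory we borrow the idea of moving a solution of a perturbed problem back into the unperturbed feasible set. For bilevel programs, Ye [15] derived multiplier rules by linearization under conditions of the Abadie type.

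Our simplification is to treat the direction of this backward move as *one more unknown* in the linearized bilevel program. The result is a finite system of strict linear inequalities that has no solution, and Gordan's theorem then gives the multipliers of *both levels at once*. None of the machinery of the first line is needed. Nor do we need the steps that a proof through Dini bounds would require: the existence and compactness of lower-level multipliers, linear programming duality, and a further separation argument at the upper level.

Section 2 states the definitions and the tools we use. Section 3 proves [4, Theorem 3.1]. Section 4, which is independent of that proof, treats the Lipschitzian result [4, Theorem 5.1]. Its part (i) is proved as stated. Its part (ii) is proved under two assumptions that are not listed in the original statement and without which it fails. Like these theorems, our results concern inequality constraints in finite dimensions.

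## 2. Basic notions and tools

Throughout, $(\bar x,\bar y)$ is feasible for (1.1), so that $f(\bar x,\bar y)=\varphi(\bar x)$. The closed unit ball is denoted by $\mathbb B$.

The program is *partially calm* at $(\bar x,\bar y)$ with constant $\lambda>0$ if there is $\delta>0$ such that
$$F(x,y)-F(\bar x,\bar y)+\lambda\big(f(x,y)-\varphi(x)\big)\ge0\tag{2.1}$$
whenever $x\in X$, $y\in K(x)$, $\|(x,y)-(\bar x,\bar y)\|<\delta$ and $f(x,y)-\varphi(x)<\delta$. This is the definition of [16] and [4] with the perturbation variable $\varphi(x)-f(x,y)$ eliminated.

The map $\Psi$ is *inner semicontinuous* at $(\bar x,\bar y)$ if for every sequence $x_\nu\to\bar x$ one can choose $z_\nu\in\Psi(x_\nu)$, for large $\nu$, with $z_\nu\to\bar y$. It is *inner semicompact* at $\bar x$ if for every sequence $x_\nu\to\bar x$ with $\Psi(x_\nu)\ne\emptyset$ one can choose $z_\nu\in\Psi(x_\nu)$ having a convergent subsequence.

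A function $h$ is *strictly differentiable* at $\bar q$ if
$$h(q')-h(q)=\langle\nabla h(\bar q),q'-q\rangle+o(\|q'-q\|)\quad\text{as }q,q'\to\bar q.$$

Section 3 needs only the following fact.

**(A)** *Gordan's theorem.* If no vector $q$ satisfies $\langle a_l,q\rangle<0$ for all $l=1,\dots,r$, then $0\in\operatorname{co}\{a_1,\dots,a_r\}$.

Indeed, the point $a$ of least norm in the convex hull satisfies $\langle a_l,a\rangle\ge\|a\|^2$ for all $l$. If $a\ne0$, then $q=-a$ solves the system.

In section 4, $\partial$ denotes the basic (limiting) subdifferential of a locally Lipschitzian function. It reduces to the gradient for strictly differentiable functions and to the usual subdifferential for convex ones. We use two standard facts about it.

**(B)** *Closedness and the sum rule* (see [9] and [11, Theorem 4.2]). Let $h,h'$ be Lipschitzian around $\bar q$. Then $\partial h(\bar q)\ne\emptyset$ and $\partial(h+h')(\bar q)\subset\partial h(\bar q)+\partial h'(\bar q)$. If $q_\nu\to\bar q$ and $\xi_\nu\in\partial h(q_\nu)$, then $(\xi_\nu)$ is bounded and its cluster points lie in $\partial h(\bar q)$.

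**(C)** *The Fritz John rule* (see [10, Theorem 5.21]). Let $h_0,\dots,h_r$ be Lipschitzian around $\bar q$, and let $D$ be closed and convex. Suppose that $\bar q$ locally minimizes $h_0$ over $\{q\in D\mid h_l(q)\le0,\ l=1,\dots,r\}$. Then there are $\beta_0,\dots,\beta_r\ge0$ with sum one and $\xi\in\sum_{l=0}^r\beta_l\partial h_l(\bar q)$ such that $\beta_lh_l(\bar q)=0$ for $l\ge1$ and $\langle\xi,q-\bar q\rangle\ge0$ for all $q\in D$.

## 3. Programs with smooth data

In this section all gradients are evaluated at $(\bar x,\bar y)$, or at $\bar x$ in the case of $G_j$. Put $I:=\{i\mid g_i(\bar x,\bar y)=0\}$ and $J:=\{j\mid G_j(\bar x)=0\}$. The *lower-level* and *upper-level regularity* conditions are, respectively,
$$\Big[\sum_{i\in I}\gamma_i\nabla_yg_i=0,\ \gamma_i\ge0\Big]\Longrightarrow\big[\gamma_i=0\text{ for all }i\in I\big],\tag{3.1}$$
$$\Big[\sum_{j\in J}\alpha_j\nabla G_j=0,\ \alpha_j\ge0\Big]\Longrightarrow\big[\alpha_j=0\text{ for all }j\in J\big].\tag{3.2}$$

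**THEOREM 3.1** (Optimality conditions for smooth data [4]). *Let $(\bar x,\bar y)$ be a local solution of (1.1) at which the program is partially calm with constant $\lambda>0$. Let $F,f,g_i$ be strictly differentiable at $(\bar x,\bar y)$, and let $G_j$ be strictly differentiable at $\bar x$. Assume that (3.1) and (3.2) hold and that $\Psi$ is inner semicontinuous at $(\bar x,\bar y)$. Then there are $\lambda_i,\mu_i\ge0$ $(i\in I)$ and $\alpha_j\ge0$ $(j\in J)$ such that*
$$\nabla_xF+\sum_{i\in I}(\mu_i-\lambda\lambda_i)\nabla_xg_i+\sum_{j\in J}\alpha_j\nabla G_j=0,\tag{3.3}$$
$$\nabla_yF+\lambda\nabla_yf+\sum_{i\in I}\mu_i\nabla_yg_i=0,\tag{3.4}$$
$$\nabla_yf+\sum_{i\in I}\lambda_i\nabla_yg_i=0.\tag{3.5}$$

To obtain conditions (3.14)–(3.20) of [4], give the inactive constraints zero multipliers and put $\lambda_{is}:=\lambda_i$ and $\eta_s:=1/(n+1)$ for $s=1,\dots,n+1$.

*Proof.* We claim that no $(d,e,w)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ satisfies
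$$\begin{cases}
\langle\nabla F,(d,e)\rangle+\lambda\langle\nabla_yf,e-w\rangle<0,\\
\langle\nabla g_i,(d,e)\rangle<0,&i\in I,\\
-\langle\nabla g_i,(d,w)\rangle<0,&i\in I,\\
\langle\nabla G_j,d\rangle<0,&j\in J.
\end{cases}\tag{3.6}$$
Suppose that $(d,e,w)$ is a solution. Let $t\downarrow0$ along a sequence, put $x_t:=\bar x+td$ and $y_t:=\bar y+te$, and choose $z_t\in\Psi(x_t)$ with $z_t\to\bar y$. For $h\in\{f,g_1,\dots,g_p\}$, strict differentiability gives
$$\begin{aligned}
h(x_t,y_t)-h(\bar x,\bar y)&=t\langle\nabla h,(d,e)\rangle+o(t),\\
h(\bar x,z_t-tw)-h(x_t,z_t)&=-t\langle\nabla h,(d,w)\rangle+o(t).
\end{aligned}\tag{3.7}$$
For small $t$ we have
$$x_t\in X,\qquad y_t\in K(x_t),\qquad z_t-tw\in K(\bar x).$$
For the active constraints this follows from the last three lines of (3.6), the expansions (3.7) and the inequality $g_i(x_t,z_t)\le0$. For the inactive ones it follows by continuity.

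Since $\bar y\in\Psi(\bar x)$, the third inclusion gives $f(\bar x,\bar y)\le f(\bar x,z_t-tw)$. Also $f(x_t,z_t)=\varphi(x_t)$. Adding the two lines of (3.7) for $h=f$, we therefore get
$$0\le f(x_t,y_t)-\varphi(x_t)\le t\langle\nabla_yf,e-w\rangle+o(t).\tag{3.8}$$
The right-hand side tends to zero, so (2.1) applies to $(x_t,y_t)$ for small $t$ and yields
$$0\le t\big[\langle\nabla F,(d,e)\rangle+\lambda\langle\nabla_yf,e-w\rangle\big]+o(t).$$
This contradicts the first line of (3.6) and proves the claim.

By (A), there are nonnegative weights $\kappa,\mu_i,\gamma_i,\alpha_j$ for the four lines of (3.6), not all zero, such that the weighted sum of the left-hand sides vanishes identically. The coefficients of $d$, $e$ and $-w$ give
$$\kappa\nabla_xF+\sum_{i\in I}(\mu_i-\gamma_i)\nabla_xg_i+\sum_{j\in J}\alpha_j\nabla G_j=0,$$
$$\kappa(\nabla_yF+\lambda\nabla_yf)+\sum_{i\in I}\mu_i\nabla_yg_i=0,\qquad \kappa\lambda\nabla_yf+\sum_{i\in I}\gamma_i\nabla_yg_i=0.$$
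If $\kappa=0$, the last two equations and (3.1) force $\mu=\gamma=0$. The first equation and (3.2) then force $\alpha=0$, which is impossible. Hence we may scale the weights so that $\kappa=1$, and $\lambda_i:=\gamma_i/\lambda$ gives (3.3)–(3.5). ∎

*Remark 3.2* (Why $\nabla_xf$ is absent). The two steps in (3.7) change the parameter by $td$ and by $-td$. By inner semicontinuity both take place near $(\bar x,\bar y)$, so the two terms containing $\nabla_xf$ cancel in (3.8).

The proof uses only ordinary differentiability of $F$ and $G_j$. Strictness enters in the second line of (3.7), because $z_t$ may approach $\bar y$ much more slowly than $t$ approaches zero. The next example shows that it cannot be dropped there.

*Example 3.3* (Role of strict differentiability). Let $n=m=1$, with no constraints, and take
$$F(x,y)=x+y^2,\qquad f(x,y)=-\min\{|x|,y^2\}.$$
The function $f$ is locally Lipschitzian and is Fréchet differentiable at the origin. We have $\varphi(x)=-|x|$, and $\Psi(x)=\{y\mid y^2\ge|x|\}$ is inner semicontinuous at $(0,0)$. Since $F+f-\varphi\ge x+|x|\ge0$, the origin is a solution and the program is partially calm there with $\lambda=1$. Nevertheless (3.3) reads $1=0$.

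## 4. Programs with Lipschitzian data

For nonsmooth data the expansions (3.7) are unavailable. We replace the backward step by a minimization along a segment, a device familiar from the proof of Zagrodny's mean value theorem [17]. This bounds $-\varphi$ from above by an explicit convex function, in the spirit of Pshenichnyi's upper convex approximations [13]. The rule (C) is then applied with that function in place of $-\varphi$.

Let $z\in\Psi(\bar x)$, and let $f,g_i$ be Lipschitzian around $(\bar x,z)$. Following [4], call $(\bar x,z)$ *lower-level regular* if the conditions
$$(u,0)\in\sum_{i=1}^p\gamma_i\partial g_i(\bar x,z)\ \text{ for some }u,\qquad\gamma_i\ge0,\qquad\gamma_ig_i(\bar x,z)=0$$
imply $\gamma=0$. Call $\bar x$ *upper-level regular* if $0\in\sum_j\alpha_j\partial G_j(\bar x)$, with $\alpha_j\ge0$ and $\alpha_jG_j(\bar x)=0$, implies $\alpha=0$. Finally, let $U(z)$ be the set of all $u\in\mathbb R^n$ such that
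$$(u,0)\in\partial f(\bar x,z)+\sum_{i=1}^p\lambda_i\partial g_i(\bar x,z)\quad\text{for some }\lambda_i\ge0\text{ with }\lambda_ig_i(\bar x,z)=0.\tag{4.1}$$

**THEOREM 4.1** (Optimality conditions for Lipschitzian data; cf. [4, Theorem 5.1]). *Let $(\bar x,\bar y)$ be a local solution of (1.1) at which the program is partially calm with constant $\lambda>0$. Let $F$ be Lipschitzian around $(\bar x,\bar y)$, let $G_j$ be Lipschitzian around $\bar x$, and let $\bar x$ be upper-level regular. Assume one of the following.*

(i) *$\Psi$ is inner semicontinuous at $(\bar x,\bar y)$, the functions $f,g_i$ are Lipschitzian around this point, and this point is lower-level regular.*

(ii) *$\Psi$ is inner semicompact at $\bar x$. For each $z\in\Psi(\bar x)$, the functions $f,g_i$ are Lipschitzian around $(\bar x,z)$, and this point is lower-level regular. In addition, $f,g_i$ are lower semicontinuous at the points of $\{\bar x\}\times\mathbb R^m$, and $\Psi(x)\ne\emptyset$ for $x\in X$ near $\bar x$.*

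*Then there are $\mu_i,\alpha_j\ge0$ with $\mu_ig_i(\bar x,\bar y)=\alpha_jG_j(\bar x)=0$ and a convex combination $u=\sum_{s=1}^{n+1}\eta_su_s$, with $u_s\in U(y_s)$ and $y_s\in\Psi(\bar x)$, such that*
$$(\lambda u,0)\in\partial F(\bar x,\bar y)+\lambda\partial f(\bar x,\bar y)+\sum_{i=1}^p\mu_i\partial g_i(\bar x,\bar y)+\Big(\sum_{j=1}^k\alpha_j\partial G_j(\bar x)\Big)\times\{0\}.\tag{4.2}$$
*In case (i) one can take $y_s=\bar y$ for all $s$.*

*Proof.* **Step 1: a common setting for both cases.** There is a compact set $Z$, with $\bar y\in Z\subset\Psi(\bar x)$, that has the following property.

(P) If $x_\nu\to\bar x$ in $X$ and $\limsup\varphi(x_\nu)\le\varphi(\bar x)$, then along a subsequence there are $z_\nu\in\Psi(x_\nu)$ converging to a point of $Z$.

In case (i) take $Z=\{\bar y\}$. In case (ii) there is $R\ge\|\bar y\|$ such that $\Psi(x)$ meets $R\mathbb B$ for all $x\in X$ near $\bar x$. Otherwise there would be $x_\nu\to\bar x$ with $\Psi(x_\nu)$ nonempty and disjoint from $\nu\mathbb B$, contrary to inner semicompactness. Take $Z=\Psi(\bar x)\cap R\mathbb B$. By lower semicontinuity, $Z$ is closed and contains every cluster point of $z_\nu\in\Psi(x_\nu)\cap R\mathbb B$ when $(x_\nu)$ is as in (P).

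**Step 2: limits of multipliers.** Write $g_0:=f$. Suppose that $(a_\nu,b_\nu)\to(\bar x,z)$ with $z\in Z$ and that
$$(u_\nu,v_\nu)\in\sum_{i=0}^p\beta_i^\nu\partial g_i(a_\nu,b_\nu),\qquad v_\nu\to0,\tag{4.3}$$
where the $\beta_i^\nu\ge0$ have sum one and $\beta_i^\nu g_i(a_\nu,b_\nu)=0$ for $i\ge1$. By (B), the weights and the subgradients converge along a subsequence, the latter to subgradients at $(\bar x,z)$. Lower-level regularity shows that the limit of $\beta_0^\nu$ is positive. Thus, along this subsequence,
$$u_\nu/\beta_0^\nu\to u\quad\text{for some }u\in U(z).\tag{4.4}$$

It follows that $U:=\bigcup_{z\in Z}U(z)$ is compact. Indeed, given a sequence in $U$, pass to a subsequence along which the corresponding points of $Z$ converge, divide (4.1) by $1+\sum_i\lambda_i$, and use (4.4).

Also $U(\bar y)\ne\emptyset$. To see this, apply (C) to the lower-level problem with $D=\{\bar x\}\times\mathbb R^m$, and use (4.4) for constant sequences.

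Hence $C:=\operatorname{co}U$ is nonempty and compact. For $\varepsilon>0$ define the finite convex function
$$\sigma_\varepsilon(x):=\max\{\langle c,\bar x-x\rangle\mid c\in C+\varepsilon\mathbb B\}.$$
It vanishes at $\bar x$, and its subgradients at $x$ are the vectors $-c$ for which $c$ attains the maximum [14, Corollary 23.5.3].

**Step 3: the convex bound.** We claim that, for each $\varepsilon>0$,
$$\varphi(\bar x)-\varphi(x)\le\sigma_\varepsilon(x)\quad\text{for all }x\in X\text{ near }\bar x.\tag{4.5}$$
Suppose instead that $\varphi(x_\nu)+\sigma_\varepsilon(x_\nu)<\varphi(\bar x)$ for some $x_\nu\to\bar x$ in $X$. By (P) we may assume that there are $z_\nu\in\Psi(x_\nu)$ with $z_\nu\to z\in Z$. Choose a closed ball $B$ centered at $z$ such that $f,g_i$ are Lipschitzian on a neighborhood of $\{\bar x\}\times B$. For large $\nu$, let $(a_\nu,b_\nu)$ minimize
$$f(x,y)+\sigma_\varepsilon(x)+\|y-z_\nu\|^2$$
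over the compact set $\{(x,y)\mid x\in[\bar x,x_\nu],\ y\in K(x)\cap B\}$.

This set contains $(x_\nu,z_\nu)$, so the minimum is less than $\varphi(\bar x)$. This has two consequences. First, $d_\nu:=\bar x-a_\nu\ne0$. Second, every cluster point $b$ of $(b_\nu)$ lies in $K(\bar x)$ and satisfies $f(\bar x,b)+\|b-z\|^2\le\varphi(\bar x)$, so that $b=z$. Thus $b_\nu\to z$, and the constraint $y\in B$ is eventually inactive.

Apply (C) at $(a_\nu,b_\nu)$ with $D=[\bar x,x_\nu]\times\mathbb R^m$. By the sum rule, the vector it provides has the form
$$\xi_\nu=\big(u_\nu-\beta_0^\nu c_\nu,\ v_\nu+2\beta_0^\nu(b_\nu-z_\nu)\big),$$
where $(u_\nu,v_\nu)$ satisfies the inclusion in (4.3) and $\langle c_\nu,d_\nu\rangle=\sigma_\varepsilon(a_\nu)$. The second component of $\xi_\nu$ vanishes because $y$ is free in $D$. Hence $v_\nu\to0$, and (4.4) holds along a subsequence. Testing the inequality in (C) at $(\bar x,b_\nu)\in D$ gives
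$$\langle u_\nu/\beta_0^\nu,d_\nu\rangle\ge\sigma_\varepsilon(a_\nu)\ge\langle u,d_\nu\rangle+\varepsilon\|d_\nu\|,$$
where the last inequality holds because $u\in C$. Since $d_\nu\ne0$, we get $\|u_\nu/\beta_0^\nu-u\|\ge\varepsilon$. This contradicts (4.4) and proves (4.5).

**Step 4: the upper level.** For $(x,y)$ near $(\bar x,\bar y)$ with $x\in X$ and $y\in K(x)$, estimate (4.5) gives
$$0\le f(x,y)-\varphi(x)\le f(x,y)-f(\bar x,\bar y)+\sigma_\varepsilon(x).$$
The right-hand side tends to zero as $(x,y)\to(\bar x,\bar y)$. By (2.1), the point $(\bar x,\bar y)$ therefore locally minimizes $F+\lambda f+\lambda\sigma_\varepsilon$ subject to $g_i\le0$ and $G_j\le0$.

By (C) and the sum rule, there are $u\in C+\varepsilon\mathbb B$ and nonnegative $\kappa,\mu_i,\alpha_j$ with sum one, satisfying complementary slackness, such that
$$(\kappa\lambda u,0)\in\kappa\partial F(\bar x,\bar y)+\kappa\lambda\partial f(\bar x,\bar y)+\sum_i\mu_i\partial g_i(\bar x,\bar y)+\Big(\sum_j\alpha_j\partial G_j(\bar x)\Big)\times\{0\}.$$
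Letting $\varepsilon\downarrow0$, we obtain by compactness the same relations with $u\in C$. If $\kappa=0$, lower-level regularity gives $\mu=0$, and upper-level regularity then gives $\alpha=0$, which is impossible. Dividing by $\kappa$ yields (4.2). Carathéodory's theorem represents $u\in\operatorname{co}U$ in the required form, with $y_s\in Z$. ∎

The last two assumptions of (ii) do not appear in the statement of [4, Theorem 5.1(ii)], but neither can be left out.

*Example 4.2* (Solvability and lower semicontinuity). Let $n=m=1$, $F(x,y)=x$ and $(\bar x,\bar y)=(0,0)$, with no constraints. Consider two lower-level objectives.

(a) Let $f(x,y)=y^2-x^2y^4$. This function is smooth, but $\varphi(x)=-\infty$ and $\Psi(x)=\emptyset$ for $x\ne0$.

(b) Let $f(x,y)=y^2$, except that $f(x,1)=-1$ for $x\ne0$. Then $\varphi(x)=-1$ and $\Psi(x)=\{1\}$ for $x\ne0$, but $f$ is not lower semicontinuous at $(0,1)$.

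In both cases $\Psi(0)=\{0\}$, the map $\Psi$ is inner semicompact at $0$, and $f$ is smooth near the origin. The origin is an isolated feasible point of (1.1), hence a local solution. Partial calmness holds because, for $\delta<1$, only points with $x=0$ are tested in (2.1). However, $U(0)=\{0\}$, so (4.2) would require $(0,0)=(1,0)$.

*Remark 4.3* (Fully convex lower-level problems). Suppose that $f,g_i$ are jointly convex and that $(\bar x,\bar y)$ is lower-level regular. Then Steps 1 and 3 are unnecessary. Take $u\in U(\bar y)$, which exists as in Step 2, with multipliers $\lambda_i$ from (4.1). For $y\in K(x)$ the subgradient inequality gives
$$f(x,y)\ge f(x,y)+\sum_i\lambda_ig_i(x,y)\ge\varphi(\bar x)+\langle u,x-\bar x\rangle.$$
Thus (4.5) holds with $C=\{u\}$. Under the partial calmness and upper-level assumptions of Theorem 4.1, Step 4 yields (4.2) for this $u$, with no continuity or compactness assumption on $\Psi$.

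For convex functions, the Slater conditions imply the regularity conditions above, and the components of a subgradient are partial subgradients. Hence Theorems 4.1 and 4.2 of [4] follow as well.
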